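\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\bv}[1]{{\boldsymbol{#1}}}
\newcommand{\script}[1]{{\mathcal{#1}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Loss}{\mathrm{Loss}}

\title{The Worst-Case Buffer Size for Dynamic Product Assembly\\ under Decaying Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assembly plant of Neely and Huang with stationary ergodic supply and demand states. Their
decaying memory assumption says that, given any history, the expected profit and material flows of an
optimal stationary policy, averaged over the next $T$ slots, are within $\epsilon$ of their steady state
values. They show that buffers of size $O(T/\epsilon)$ then give profit within $O(\epsilon)$ of optimal.
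We prove that, for a fixed plant, buffers of size $O(1/\epsilon+T\log(1/\epsilon))$ suffice under the same
assumption. This order is necessary in the worst case, logarithm included, even for a one-product plant
that knows the future. The upper bound uses the optimal stationary policy. If the assumption holds for the
distribution of the state itself, the same order is attained without knowledge of the probabilities, of
$\epsilon$, or of $T$. The original algorithm can require inventory of order $T/\epsilon$.
\end{abstract}

\section{Introduction}

This paper asks how much storage an assembly plant needs when its supply and demand are correlated over
time. We use the model of Neely and Huang \cite{nh}. A plant buys $M$ types of raw materials, keeps each in
its own buffer, and assembles and prices $K$ types of products. Material costs and consumer demands are
driven by a stationary ergodic state process. The target is the best time average profit that is possible
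with infinite buffers.

The main guarantee in \cite{nh} is stated in terms of a \emph{decaying memory property}. This property
holds at a pair $(\epsilon,T)$ if, whatever the past, the expected profit and material flows of an optimal
stationary policy, averaged over the next $T$ slots, are within $\epsilon$ of steady state. The Joint
Purchasing and Pricing algorithm (JPP) of \cite{nh} then loses $O(\epsilon)$ profit per slot with buffers of
size $O(T/\epsilon)$. Neither factor can be removed. Independent fluctuations can force a buffer of order
$1/\epsilon$, and a seasonal cycle of length $T$ can force one of order $T$. It is natural to expect that
their product is needed for some process.

We show that it is not. For a fixed plant, the worst-case requirement is at most of order
\begin{equation}\label{eq:law}
\frac{1}{\epsilon}+T\log\frac{1}{\epsilon},
\end{equation}
and a plant with one material and one product attains this order for every $T$ and all small $\epsilon$.
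One can think of $T$ slots as a year whose expected totals are balanced to relative accuracy $\epsilon$,
while the seasons within it are arbitrary and may change randomly. Apart from the $1/\epsilon$ units needed
for independent noise, the bound of \cite{nh} asks for about $1/\epsilon$ years of storage. About
$\log(1/\epsilon)$ years are enough, and a bounded number of years is not.

Our upper bound follows the optimal stationary policy and clips its decisions at the ends of the buffers.
Unlike JPP, this requires the steady state probabilities. We remove that requirement when the decaying
memory property holds for the distribution of the state itself. The lower bound applies to that case too,
and to policies that know the entire future. We also show that JPP can need inventory of order
$T/\epsilon$, so that a change of algorithm is necessary. Finally, if the property is assumed for
\emph{all} window lengths from $T$ upward, the logarithm disappears and the worst-case order is
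$1/\epsilon+T$.

Prior work uses decaying memory for stock trading \cite{neely-stock} and for general queueing networks
\cite{neely-stability}, where the resulting backlog bound is again of order $T/\epsilon$. Work in
\cite{hn-markov} obtains backlog $O(1/\epsilon)$ for Markov states, with a coefficient that depends on the
second moment of a return time. That coefficient is not controlled by $\epsilon$ and $T$. Work in
\cite{floating} separates the virtual backlog that drives decisions from a smaller physical buffer, and work
in \cite{olac} learns Lagrange multipliers from the empirical state distribution. Our algorithm for unknown
probabilities draws on both ideas. The $1/\epsilon$ term in (\ref{eq:law}) is the familiar behavior of a
reflected random walk (see \cite{onyeze} for a recent inventory example). We know of no earlier improvement
of the order $T/\epsilon$ under decaying memory alone, and of no matching lower bound.

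Our analysis uses martingale approximation \cite{gordin}, in the averaged form of Wu and Woodroofe
\cite{ww}. The standard variance estimates \cite{mw}\cite{pu} involve the series
$\sum_n n^{-3/2}\norm{\expect{\mbox{sum of the next $n$ terms}\mid\mbox{past}}}$. A seasonal process makes
this series of order $\sqrt{T}$, which leads back to a buffer of size $T/\epsilon$. We instead write time in
rows of length $T$, so that the variance is controlled by the resistance of a planar grid. That resistance
grows logarithmically \cite{doyle-snell}. For the lower bound we add random bumps on squares of many sizes,
and stop refining wherever the gradient becomes large. This device is due to Ajtai, Koml\'os, and Tusn\'ady
\cite{akt}, who used it for planar matchings. Here it must be carried out causally, with bounds that hold on
every sample path.

The next section gives the model. Section \ref{sec:char} states the main theorem and proves the lower
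bounds, and Section \ref{sec:alg} proves the upper bound. Unknown probabilities are treated in Section
\ref{sec:unknown}, and the assumption on all long windows in Section \ref{sec:all}.

\section{System Model}\label{sec:model}

\subsection{Purchasing, Pricing, and Assembly}

Time is slotted. On slot $t$ the plant observes a state $\omega(t)=(X(t),Y(t))$ from a countable set. The
supply state $X(t)$ specifies a unit cost $x_m(t)\geq0$ and an available amount $s_m(t)$ of each material
$m$. The plant buys integer amounts $A_m(t)$ subject to
\[ 0\leq A_m(t)\leq\min[A_{m,max},s_m(t)], \qquad \sum_{m}x_m(t)A_m(t)\leq c_{max}. \]
For each product $k$ it chooses an offer variable $Z_k(t)\in\{0,1\}$ and a price $P_k(t)$ from a compact set
$\script{P}_k\subseteq[0,P_{max}]$. A random demand $D_k(t)\in\{0,\ldots,D_{k,max}\}$ then appears. Its mean
$F_k(P_k(t),Y(t))$ is a known function that is continuous in the price.

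One unit of product $k$ costs $\alpha_k\geq0$ to assemble and uses an integer number $\beta_{mk}\geq0$ of
units of material $m$. Let $Q_m(t)$ be the inventory of material $m$. The plant fills
$\tilde{D}_k(t)\leq Z_k(t)D_k(t)$ orders, subject to $\sum_k\beta_{mk}\tilde{D}_k(t)\leq Q_m(t)$ for all
$m$. Inventory and profit are given by
\begin{align*}
Q_m(t+1)&=Q_m(t)-\sum_k\beta_{mk}\tilde{D}_k(t)+A_m(t),\\
\phi_{actual}(t)&=\sum_k\tilde{D}_k(t)(P_k(t)-\alpha_k)-\sum_m x_m(t)A_m(t).
\end{align*}
Let $\nu\geq1$ be an upper bound on all the numbers $A_{m,max}$ and $\sum_k\beta_{mk}D_{k,max}$.

The process $\omega(t)$ is stationary and ergodic with distribution $\pi$, and we write $\pi(f)$ for the
mean of a function $f$ under $\pi$. The process is exogenous: the plant does not influence it, and demands
are generated from the current state and prices by fresh randomness that is independent of it.

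\subsection{The Profit Objective}

A \emph{plan} is a rule that chooses purchases, offers, and prices as a randomized function of the current
state alone. This is called an $(X,Y)$-only policy in \cite{nh}. For a given plan, define the planned
consumption and planned net inflow of material $m$ by
\[ \mu_m(t)=\sum_k\beta_{mk}Z_k(t)D_k(t), \qquad \zeta_m(t)=A_m(t)-\mu_m(t). \]
Let $f_m(\omega)$ be the mean of $\zeta_m(t)$ in state $\omega$. Let $h(\omega)$ be the mean profit in state
$\omega$ when all orders are filled. Then $|\zeta_m(t)|\leq\nu$, and $|h|\leq h_{max}$ for a constant
$h_{max}$ that depends only on the plant.

We use the following result \cite[Theorem 1 and Corollary 1]{nh}. The maximum time average profit
$\phi^{opt}$ with infinite buffers depends on the process only through $\pi$, and there is an \emph{optimal
plan} whose functions $h^*,f_m^*$ satisfy
\begin{equation}\label{eq:opt}
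\pi(h^*)=\phi^{opt}, \qquad \pi(f_m^*)=0\quad\mbox{for all $m$}.
\end{equation}
A policy has \emph{buffer size} $b$, a positive integer, if $Q_m(t)\leq b$ for all $m$ and $t$. Its loss is
\[ \Loss=\phi^{opt}-\liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\expect{\phi_{actual}(t)}. \]

\subsection{The Decaying Memory Property}

Let $H(t)$ be the history $\omega(0),\ldots,\omega(t-1)$. Following \cite{nh}, the process has
\emph{decaying memory at $(\epsilon,T)$} if, for all $t$ and $m$, with probability
1:\footnote{The history in \cite{nh} also contains the inventories up to slot $t$. Under a causal policy
these carry no further information about an exogenous process.}
\begin{align}
\bigg|\frac1T\sum_{\tau=t}^{t+T-1}\expect{h^*(\omega(\tau))\mid H(t)}-\phi^{opt}\bigg|&\leq\epsilon,
\nonumber\\
\bigg|\frac1T\sum_{\tau=t}^{t+T-1}\expect{f_m^*(\omega(\tau))\mid H(t)}\bigg|&\leq\epsilon. \label{eq:dm}
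\end{align}
Throughout, $\Lambda=\Lambda(\epsilon)=\log_2(2/\epsilon)$. Constants in $O(\cdot)$ may depend on the plant,
but not on $\epsilon$, $T$, $b$, or the law of the state process.

\section{Characterizing the Worst-Case Buffer Size}\label{sec:char}

Our general lower bounds use the following \emph{basic plant}. It has $M=K=\beta_{11}=1$ and
$\alpha_1=0$. Exactly one customer arrives on each slot and pays the only available price, which is $1$.
The material is free. The state is a sign $\omega(t)\in\{-1,+1\}$ with mean zero, and up to $1+\omega(t)$
units can be bought. The optimal plan buys everything and always offers the product. Thus
$\phi^{opt}=h^*=1$ and $f^*(\omega)=\omega$, and decaying memory at $(\epsilon,T)$ means that
\begin{equation}\label{eq:basic}
\bigg|\sum_{\tau=t}^{t+T-1}\expect{\omega(\tau)\mid H(t)}\bigg|\leq\epsilon T\quad\mbox{for all $t$}.
\end{equation}

\begin{thm}\label{thm:main} (Profit-Buffer Tradeoff) Let $0<\epsilon\leq1/2$ and let $T$ be a positive
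integer.

(a) Consider any plant whose state process has decaying memory at $(\epsilon,T)$. For every $b\geq4\nu T$
there is a causal policy, built from the optimal plan, with buffer size $b$ and
\[ \Loss\leq MP_{max}\left[3\epsilon+\frac{600\nu^2(1+\epsilon T\Lambda)}{b}\right]. \]

(b) There is an absolute constant $c>0$ and a stationary ergodic process for the basic plant, with decaying
memory at $(\epsilon,T)$, under which every policy with any buffer size $b$ has
\begin{equation}\label{eq:lower}
\Loss\geq c\,\epsilon\min\left[\sqrt{\Lambda},\ \frac{T\Lambda}{b}\right].
\end{equation}

(c) Under i.i.d.\ fair signs, which also have decaying memory at $(\epsilon,T)$, every policy for the basic
plant with buffer size $b$ has $\Loss\geq1/(48b)$.

Parts (b) and (c) include policies that know all future states.
\end{thm}

\begin{cor}\label{cor:law} Fix $\kappa\geq4$. Let $b^*(\epsilon,T)$ be the least buffer size with which the
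basic plant can achieve $\Loss\leq\kappa\epsilon$ under each stationary ergodic process with decaying
memory at $(\epsilon,T)$. For all sufficiently small $\epsilon$ and all $T$,
\[ b^*(\epsilon,T)=\Theta\big(1/\epsilon+T\log(1/\epsilon)\big). \]
The constants and the threshold on $\epsilon$ depend only on $\kappa$.
\end{cor}

\begin{proof}
By part (a) with $\nu=2$, any $b\geq2400(1/\epsilon+T\Lambda)$ suffices. Once $c\sqrt{\Lambda}>\kappa$, part
(b) forces $b\geq cT\Lambda/\kappa$. Part (c) forces $b\geq1/(48\kappa\epsilon)$.
\end{proof}

We prove parts (b) and (c) here, and part (a) in Section \ref{sec:alg}.

\subsection{On the Necessity of the Logarithm}

\begin{lem}\label{lem:fluct} (Loss from Fluctuations) Suppose that, after finitely many slots, time splits
into consecutive intervals of $n$ slots, and that on each interval $\sum\omega(t)$ has mean zero and
expected absolute value at least $\Gamma$. If $\Gamma\geq4b$, then every policy for the basic plant with
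buffer size $b$ has $\Loss\geq\Gamma/(4n)$.
\end{lem}

\begin{proof}
On any sample path, the sales in an interval are at most $n$ and at most $b+n+\sum\omega(t)$. Hence at least
$(-\sum\omega(t))^+-b$ customers are not served. The expectation of this quantity is at least
$\Gamma/2-b\geq\Gamma/4$.
\end{proof}

To estimate $\Gamma$ we use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\expect{|S|}\geq\expect{S^2}^{3/2}\big/\expect{S^4}^{1/2}.
\end{equation}
For a sum of $n$ independent fair signs it gives $\Gamma=\sqrt{n/3}$. Taking $n=48b^2$ proves part (c) of
Theorem \ref{thm:main}.

Part (b) rests on the next lemma. It provides a process with bounded increments and a bounded expected
displacement over any $N$ steps, whose variance nevertheless grows at a rate of order $\log N$ per step. Let
$\eta_0,\eta_1,\ldots$ be independent fair signs, and let $\script{G}_t$ be generated by
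$\eta_0,\ldots,\eta_{t-1}$.

\begin{lem}\label{lem:construct} (A Process with Logarithmic Variance) Let $L\geq1$ be an integer and
$N=4^L$. There is a process $S(t)$, with $S(0)=0$, such that:

(a) Each increment $S(t+1)-S(t)$ is $\script{G}_t$-measurable, has mean zero, and lies in $[-26,26]$.

(b) $|\expect{S(t+N)-S(t)\mid\script{G}_t}|\leq26$ for all $t$.

(c) The increments in each consecutive block of $N^2$ steps are the same function of the signs in that
block, and $\expect{|S(kN^2)|}\geq2^{-16}N\sqrt{kL}$ for all integers $k\geq1$.
\end{lem}

\begin{proof} See Appendix A. \end{proof}

\begin{proof} (Theorem \ref{thm:main}, part (b))
Let $N=4^L$ be the least power of $4$ with $N\geq1/\epsilon$. Then $N<4/\epsilon$ and $L\geq\Lambda/4$.
Extend $S$ to real arguments by linear interpolation. Put $\ell=T/N$, which need not be an integer, and for
each slot $s$ define
\begin{equation}\label{eq:mean}
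\overline{\omega}(s)=\frac{\ell}{26}\left[S\Big(\frac{s+1}{\ell}\Big)-S\Big(\frac{s}{\ell}\Big)\right]\in[-1,1].
\end{equation}
Given all the signs $\eta_t$, draw the states $\omega(s)\in\{-1,+1\}$ independently with means
$\overline{\omega}(s)$.

To verify (\ref{eq:basic}), fix a slot $s$ and put $u=s/\ell$ and $t=\lfloor u\rfloor$. The means of all
earlier slots are $\script{G}_t$-measurable by Lemma \ref{lem:construct}(a). Thus, given $\script{G}_t$, the
history $H(s)$ is independent of the later signs, and
\[ \sum_{\tau=s}^{s+T-1}\expect{\omega(\tau)\mid\script{G}_t,H(s)}
=\frac{\ell}{26}\expect{S(u+N)-S(u)\mid\script{G}_t}. \]
The difference $S(u+N)-S(u)$ is a convex combination of the corresponding differences at $t$ and $t+1$. By
Lemma \ref{lem:construct}(b) and iterated expectations, the right hand side has magnitude at most
$\ell\leq\epsilon T$. This proves (\ref{eq:basic}).

The states have mean zero and form i.i.d.\ blocks of $NT$ slots. Starting the process at an independent
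uniform position within the first block makes it stationary and ergodic. The bound (\ref{eq:basic}) is
preserved, because it holds conditionally on this phase. The remaining estimates are also conditional on the
phase.

Consider $k$ consecutive blocks, so that $n=kNT$. By Jensen's inequality and Lemma \ref{lem:construct}(c),
\[ \expect{\Big|\sum\omega(s)\Big|}\geq\expect{\Big|\sum\overline{\omega}(s)\Big|}
\geq\Gamma=c_1T\sqrt{kL}, \qquad c_1=2^{-16}/26. \]
Take the least integer $k\geq1$ with $\Gamma\geq4b$. Then $\sqrt{k}\leq1+4b/(c_1T\sqrt{L})$, and Lemma
\ref{lem:fluct} gives
\[ \Loss\geq\frac{c_1\sqrt{L}}{4N\sqrt{k}}
\geq\frac{c_1}{8N}\min\left[\sqrt{L},\ \frac{c_1TL}{4b}\right]. \]
Using $N<4/\epsilon$ and $L\geq\Lambda/4$ yields (\ref{eq:lower}).
\end{proof}

\subsection{A Single Process for Infinitely Many Accuracies}

The process above depends on $\epsilon$ and $T$. The logarithm cannot be replaced by a function of smaller
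order even if the process is fixed before $\epsilon$ tends to zero.

\begin{thm}\label{thm:fixed} Let $\gamma(\epsilon)>0$ satisfy $\gamma(\epsilon)=o(\log(1/\epsilon))$ as
$\epsilon\to0$. There is one stationary ergodic process for the basic plant, and there are pairs
$(\epsilon_i,T_i)$ with $\epsilon_i\to0$ and $T_i\geq1/\epsilon_i$, such that the following holds for every
$i\geq1$. The process has decaying memory at $(\epsilon_i,T_i)$, and every policy with buffer size at most
$\gamma(\epsilon_i)T_i$ has $\Loss\geq i\epsilon_i$.
\end{thm}

\begin{proof}
Put $a_1=1/2$ and $B_0=1$. Given $a_i$, choose $\delta_i\leq1/2$ so small that
\begin{equation}\label{eq:delta}
\frac{c}{3}\min\left[\sqrt{\Lambda(\delta_i)},\ \frac{a_i\Lambda(\delta_i)}{\gamma(3a_i\delta_i)}\right]\geq i.
\end{equation}
Set $\epsilon_i=3a_i\delta_i$ and $a_{i+1}=a_i\delta_i/2$. Let $T_i$ be a multiple of $B_{i-1}$ with
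$a_i\delta_iT_i\geq B_{i-1}$. Let $\overline{\omega}_i$ be the process (\ref{eq:mean}) for the pair
$(\delta_i,T_i)$, built from its own independent signs, and let $B_i$ be its block length in slots. Shift
$\overline{\omega}_i$ by a phase that is uniform modulo $B_i$ and agrees modulo $B_{i-1}$ with the previous
phase. Since $\sum_ia_i\leq1$, we can draw conditionally independent states with means
$\sum_ia_i\overline{\omega}_i(s)$.

The first $i$ components, together with the i.i.d.\ variables used to draw the states, form i.i.d.\ blocks
of length $B_i$ with a uniform phase. They are therefore jointly stationary and ergodic. This holds for all
$i$, so it holds for the whole collection and hence for $\omega$.

Condition on the phases and on the past signs of every component, and consider the expected sum over a
window of $T_i$ slots. The components before $i$ have conditional mean zero after their current blocks, and
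so contribute at most $B_{i-1}\leq a_i\delta_iT_i$ in magnitude. Component $i$ contributes at most
$a_i\delta_iT_i$. The later components contribute at most $T_i\sum_{j>i}a_j\leq a_i\delta_iT_i$. Thus
(\ref{eq:basic}) holds at $(\epsilon_i,T_i)$.

Given the phases, the components are independent and have mean zero. By Jensen's inequality, the proof of
Theorem \ref{thm:main}(b) applies to component $i$ with $\Gamma$ replaced by $a_i\Gamma$. It gives
\[ \Loss\geq c\,a_i\delta_i\min\left[\sqrt{\Lambda(\delta_i)},\ a_iT_i\Lambda(\delta_i)/b\right]. \]
For $b\leq\gamma(\epsilon_i)T_i$ this is at least $i\epsilon_i$, by (\ref{eq:delta}).
\end{proof}

\section{A Clipped Purchasing and Pricing Algorithm}\label{sec:alg}

Fix a plan and a buffer size $b$. The initial inventories may be any integers in $[0,b]$.

\medskip
\noindent\emph{\underline{Clipped Purchasing and Pricing Algorithm (CPP)}:} On each slot $t$:
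\begin{enumerate}
\item \emph{Pricing:} Draw $\bv{A}(t),\bv{Z}(t),\bv{P}(t)$ from the plan, and post these offers and prices.
\item \emph{Purchasing:} Buy $\min[A_m(t),b-Q_m(t)]$ units of each material $m$.
\item \emph{Scheduling:} Observe the orders. While they require more of some material than is in stock,
cancel one order that uses that material. Fill the remaining orders.
\end{enumerate}
In this section $A_m(t)$ and $\mu_m(t)$ denote the planned quantities. Reducing a purchase keeps it feasible
and does not raise its cost, and the algorithm has buffer size $b$ by construction.

\subsection{Separating the Queues}

A shortage of one material changes the consumption of the others. To remove this coupling, define
comparison queues by $R_m(0)=Q_m(0)$ and
\begin{equation}\label{eq:R}
R_m(t+1)=\min[R_m(t)+A_m(t),b]-\min[\mu_m(t),R_m(t)].
\end{equation}
They stay in $[0,b]$. Define the shortage $u_m(t)=(\mu_m(t)-R_m(t))^+$.

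\begin{lem}\label{lem:compare} If $b\geq2\nu$, then $Q_m(t)\geq R_m(t)$ for all $m$ and $t$, and
\[ \expect{\phi_{actual}(t)}\geq\expect{h(\omega(t))}-P_{max}\sum_m\expect{u_m(t)}. \]
\end{lem}

\begin{proof}
The right hand side of (\ref{eq:R}) is nondecreasing in $R_m(t)$. Indeed, when $R_m(t)<\mu_m(t)$ we have
$R_m(t)+A_m(t)<2\nu\leq b$, so the expression is constant there. The real queue uses at most
$\min[\mu_m(t),Q_m(t)]$ units, and induction gives $Q_m(t)\geq R_m(t)$.

Each cancellation lowers the total excess of required material over stock by at least one unit. Hence there
are at most $\sum_m(\mu_m(t)-Q_m(t))^+\leq\sum_mu_m(t)$ cancellations. Each forfeits at most $P_{max}$.
\end{proof}

\subsection{Computing the Drift}

Fix a material and omit the subscript $m$. Let $\script{F}_t$ contain everything that happens before slot
$t$, and define
\[ \Sigma_{t,i}=\zeta(t)+\cdots+\zeta(t+i-1), \qquad \Sigma_{t,0}=0. \]
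The next three lemmas do not use stationarity. Apart from $|\zeta(t)|\leq\nu$, we assume only that for some
$0<\epsilon\leq1$,
\begin{equation}\label{eq:window}
|\expect{\Sigma_{t,T}\mid\script{F}_t}|\leq\epsilon T\quad\mbox{for all $t$}.
\end{equation}
For the optimal plan this is (\ref{eq:dm}), because the states are exogenous.

Write $\Pi_tU=\expect{U\mid\script{F}_{t+1}}-\expect{U\mid\script{F}_t}$. As in \cite{ww}, define
\[ g(t)=\frac1T\sum_{i=0}^{T-1}\expect{\Sigma_{t,i}\mid\script{F}_t},\qquad
r(t)=\frac1T\expect{\Sigma_{t,T}\mid\script{F}_t},\qquad
d(t)=\frac1T\sum_{i=1}^{T}\Pi_t\Sigma_{t,i}. \]
Then
\begin{equation}\label{eq:decomp}
\zeta(t)+g(t+1)=g(t)+r(t)+d(t),
\end{equation}
because both sides equal $\frac1T\sum_{i=1}^T\expect{\Sigma_{t,i}\mid\script{F}_{t+1}}$. Further,
$|r(t)|\leq\epsilon$, $|g(t)|\leq\nu(T-1)/2$, and $\expect{d(t)\mid\script{F}_t}=0$. The sum $R(t)+g(t)$ can
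be viewed as a seasonally adjusted inventory. Its noise is measured by
\[ \sigma_n^2=\frac1n\sum_{t=0}^{n-1}\expect{d(t)^2}. \]

\begin{lem}\label{lem:drift} (Drift Bound) Suppose $|g(t)|\leq g_{max}$ for all $t$, and
$b\geq4(\nu+g_{max})$. Then for all $n\geq1$,
\[ \frac1n\sum_{t=0}^{n-1}\expect{u(t)}\leq3\epsilon+\frac{2(\sigma_n^2+\epsilon^2)}{b}+\frac{2b}{n}. \]
\end{lem}

\begin{proof}
We use the Lyapunov function $W(t)^2$, where $W(t)=R(t)+g(t)-b/2$. Note that $|W(t)|\leq3b/4$. Let
$o(t)=(R(t)+A(t)-b)^+$ be the overflow. By (\ref{eq:R}) and (\ref{eq:decomp}),
\[ W(t+1)-u(t)+o(t)=W(t)+r(t)+d(t). \]
If $u(t)>0$, then $R(t+1)\leq\nu$ and so $W(t+1)\leq-b/4$. If $o(t)>0$, then $R(t+1)\geq b-\nu$ and so
$W(t+1)\geq b/4$. Squaring the identity therefore gives
\[ W(t+1)^2+\frac b2\,u(t)\leq(W(t)+r(t)+d(t))^2. \]
The variable $d(t)$ is orthogonal to $W(t)+r(t)$. Hence
\[ \expect{W(t+1)^2}-\expect{W(t)^2}+\frac b2\expect{u(t)}\leq\frac{3b\epsilon}{2}+\epsilon^2+\expect{d(t)^2}. \]
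Sum over $t<n$ and divide by $nb/2$.
\end{proof}

\subsection{Bounding the Variance}

A single value $d(t)$ can be of order $T$. The main step is to show that its mean square is much smaller. We
first state a deterministic inequality.

\begin{lem}\label{lem:grid} (Grid Inequality) Let $0<\epsilon\leq1$ and $I=T\lceil1/\epsilon\rceil$. Suppose
vectors $v_0=0,v_1,\ldots,v_I$ in a Hilbert space satisfy
\[ \sum_{i=0}^{I-1}\norm{v_{i+1}-v_i}^2\leq1, \qquad
\sum_{i=1}^{I-T}\norm{v_{i+T}-v_i}^2\leq(\epsilon T)^2. \]
Then $\big\|\frac1T\sum_{i=1}^Tv_i\big\|\leq1+12\sqrt{\epsilon T\Lambda}$.
\end{lem}

\begin{proof} See Appendix B. \end{proof}

\begin{lem}\label{lem:var} (Variance Bound) Under (\ref{eq:window}), for all $n\geq I$,
\[ \sigma_n^2\leq290\nu^2(1+\epsilon T\Lambda). \]
\end{lem}

\begin{proof}
Consider the Hilbert space of $n$-tuples $(U_0,\ldots,U_{n-1})$ of random variables, with squared norm
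$\frac1n\sum_t\expect{U_t^2}$. Put $v_i=(\Pi_t\Sigma_{t,i})_{t<n}$, so that
$\sigma_n=\|\frac1T\sum_{i=1}^Tv_i\|$.

The operators $\Pi_t$ are mutually orthogonal projections. Thus
$\sum_t\expect{(\Pi_tU)^2}\leq\expect{U^2}$ for every $U$. Grouping terms by the value of $s=t+i$ gives
\[ \sum_{i=0}^{I-1}\norm{v_{i+1}-v_i}^2=\frac1n\sum_{t<n}\sum_{i<I}\expect{(\Pi_t\zeta(t+i))^2}
\leq\frac1n\sum_{s<n+I}\expect{\zeta(s)^2}\leq2\nu^2. \]
Next, $\Sigma_{t,i+T}-\Sigma_{t,i}=\Sigma_{t+i,T}$. For $i\geq1$, iterated expectations give
$\Pi_t\Sigma_{t+i,T}=T\,\Pi_tr(t+i)$. The same grouping yields
\[ \sum_{i=1}^{I-T}\norm{v_{i+T}-v_i}^2\leq\frac{T^2}{n}\sum_{s<n+I}\expect{r(s)^2}\leq2(\epsilon T)^2. \]
Apply Lemma \ref{lem:grid} to the vectors $v_i/(\sqrt2\nu)$, and use $(1+12x)^2\leq145(1+x^2)$.
\end{proof}

\subsection{Performance Analysis of CPP}

\begin{proof} (Theorem \ref{thm:main}, part (a))
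If $b\geq4\nu T$, then Lemma \ref{lem:drift} applies with $g_{max}=\nu(T-1)/2$. Combine it with Lemmas
\ref{lem:compare} and \ref{lem:var}. For any plan that satisfies (\ref{eq:window}) for all materials, and any
$n\geq I$, we obtain
\begin{equation}\label{eq:finite}
\frac1n\sum_{t<n}\expect{h(\omega(t))-\phi_{actual}(t)}
\leq MP_{max}\left[3\epsilon+\frac{600\nu^2(1+\epsilon T\Lambda)}{b}+\frac{2b}{n}\right].
\end{equation}
For the optimal plan, $\expect{h^*(\omega(t))}=\phi^{opt}$ by (\ref{eq:opt}). Let $n\to\infty$.
\end{proof}

\subsection{Comparison with JPP}

JPP ties the value of a material to its physical inventory, and so reacts to seasonal swings that CPP
ignores. For $M=K=\beta_{11}=A_{1,max}=D_{1,max}=P_{max}=1$, $\alpha_1=0$, and free material, the
prescription of \cite{nh} is as follows. Choose $V>0$, put $\theta=V+2$, and start with
$1\leq Q(0)\leq\theta+1$. JPP does not buy when $Q(t)>\theta$, and it offers the product at a price $p$ only
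if $Vp+Q(t)-\theta>0$.

\begin{thm}\label{thm:jpp} Let $0<\epsilon\leq1/8$ and let $T>8$ be even. There is a one-product plant with
decaying memory at $(0,T)$ on which JPP, with any $V$ that gives $\Loss\leq\epsilon$, reaches an inventory
greater than $(T-8)/(32\epsilon)$.
\end{thm}

\begin{proof}
Let the prices be $\delta=4\epsilon$ and $1$, with no demand at price $1$. The state alternates, with a
uniform phase, between two seasons of $T/2$ slots. On each slot of the first season, one free unit is
available and there is no customer. On each slot of the second, there is no supply and one customer will pay
$\delta$. Every window of $T$ slots is exactly balanced, and $\phi^{opt}=\delta/2$.

Under JPP we always have $Q(t)\leq\theta+1$, and a sale requires $Q(t)>\theta-\delta V$. So at most
$\delta V+2$ units are sold per period. A loss of at most $\epsilon=\delta/4$ requires
$\delta V+2\geq T/4$, that is, $V\geq(T-8)/(16\epsilon)$. At any sale the inventory exceeds
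$\theta-\delta V>V/2$.
\end{proof}

\section{Unknown Probabilities}\label{sec:unknown}

Condition (\ref{eq:dm}) concerns one particular plan, and a learned plan may differ from it. In this section
we assume decaying memory for the state itself: for all $t$, with probability 1,
\begin{equation}\label{eq:tv}
\sum_{\omega}\bigg|\frac1T\sum_{\tau=t}^{t+T-1}Pr[\omega(\tau)=\omega\mid H(t)]-\pi(\omega)\bigg|\leq\epsilon.
\end{equation}
For the basic plant, (\ref{eq:tv}) is identical to (\ref{eq:basic}). The lower bounds of Section
\ref{sec:char} therefore remain valid under this assumption.

The algorithm runs the JPP rule on a reshuffled copy of the past, from which the seasons have been removed.
Given $V>0$, a vector $\bv{q}\in\mathbb{R}^M$, and a state $\omega$, let $J(\bv{q},\omega)$ be a choice of
purchases, offers, and prices that maximizes
\[ V\times(\mbox{mean planned profit})-\bv{q}\cdot(\mbox{mean planned net inflow}). \]
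This is the optimization of JPP with $\bv{q}$ in place of $\bv{Q}-\bv{\theta}$ and with no inventory
constraint. Let $h(\bv{q},\omega)$ and $\bv{f}(\bv{q},\omega)$ be the resulting mean profit and mean net
inflow.

\medskip
\noindent\emph{\underline{Resampled CPP}:} Do nothing on slot $0$. At each slot $n=1,2,4,8,\ldots$:
\begin{enumerate}
\item \emph{Resampling:} Draw $\hat\omega_0,\ldots,\hat\omega_{n-1}$ independently from the empirical
distribution $\hat\pi$ of the states $\omega(0),\ldots,\omega(n-1)$.
\item \emph{Simulation:} With $V=\sqrt n$ and $\bv{q}_0=\bv{0}$, compute
$\bv{q}_{s+1}=\bv{q}_s+\bv{f}(\bv{q}_s,\hat\omega_s)$ for $s<n$.
\item \emph{Operation:} On the frame of slots $n,\ldots,2n-1$, run CPP with the following plan. On each slot
$t$, pick $s$ uniformly from $\{0,\ldots,n-1\}$ and use $J(\bv{q}_s,\omega(t))$.
\end{enumerate}
A frame of $n$ slots requires $2n$ JPP optimizations. The algorithm uses $b$, but not $\pi$, $\epsilon$, or
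$T$.

\begin{thm}\label{thm:learn} (Performance of Resampled CPP) For every $0<\epsilon\leq1/2$ and every $T$ such
that (\ref{eq:tv}) holds and $b\geq4\nu T$, Resampled CPP has
\[ \Loss=O\left(\epsilon+\frac{1+\epsilon T\Lambda}{b}\right). \]
\end{thm}

\begin{proof} See Appendix C. \end{proof}

\section{Memory Bounds for All Long Windows}\label{sec:all}

The decaying memory property constrains a single window length, which is why it accommodates seasons. If all
longer windows are constrained as well, the logarithm is no longer needed.

\begin{thm}\label{thm:all} Let $0<\epsilon\leq1/2$, and suppose the process has decaying memory at
$(\epsilon,T')$ for every $T'\geq T$. For $b\geq4(\nu+3\epsilon T)$, CPP with the optimal plan has
$\Loss=O(\epsilon+(1+\epsilon T)/b)$. Conversely, for some such process, every policy for the basic plant
has $\Loss\geq c'\min[1,(1+\epsilon T)/b]$, where $c'>0$ is absolute. Hence, in the sense of Corollary
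\ref{cor:law}, the worst-case buffer size for this class is $\Theta(1/\epsilon+T)$.
\end{thm}

\begin{proof}
For $i<T$ we have $\Sigma_{t,i}=\Sigma_{t,i+T}-\Sigma_{t+i,T}$, and so
$|\expect{\Sigma_{t,i}\mid\script{F}_t}|\leq3\epsilon T$. Thus we may take $g_{max}=3\epsilon T$. By
(\ref{eq:decomp}) and orthogonality,
\begin{align*}
\expect{d(t)^2}&=\expect{(\zeta(t)+g(t+1))^2}-\expect{(g(t)+r(t))^2}\\
&\leq\expect{g(t+1)^2}-\expect{g(t)^2}+\nu^2+4\nu g_{max}.
\end{align*}
Hence $\limsup_n\sigma_n^2\leq\nu^2+12\nu\epsilon T$. Lemmas \ref{lem:compare} and \ref{lem:drift} give the
upper bound.

For the lower bound, let $\omega(t)$ be constant on blocks of $\ell=\lfloor\epsilon T\rfloor+1$ slots, with
independent fair signs and a uniform phase. The conditional expected sum over any window has magnitude at
most $\ell-1\leq\epsilon T$. Apply Lemma \ref{lem:fluct} with $n=k\ell$ and $\Gamma=\ell\sqrt{k/3}$, where
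$k=\lceil48b^2/\ell^2\rceil$. This gives $\Loss\geq1/(4\sqrt{3k})$, and the claim follows from
$\ell\geq(1+\epsilon T)/2$.
\end{proof}

Finite ergodic Markov chains satisfy this hypothesis with $T=O(1/\epsilon)$, so they need only buffers of
size $O(1/\epsilon)$. This agrees with \cite{hn-markov}.\footnote{The estimate $T=O(\log(1/\epsilon))$
quoted in \cite{nh} for such chains does not hold in general for the averaged condition (\ref{eq:dm}). For a
symmetric two-state chain with correlation $\lambda\in(0,1)$, the left hand side of (\ref{eq:basic}) is at
least $\lambda$ when $t\geq1$, so that $T\geq\lambda/\epsilon$.}

\section{Conclusions}

Under decaying memory at $(\epsilon,T)$, a fixed assembly plant can come within $O(\epsilon)$ of optimal
profit with buffers of size $O(1/\epsilon+T\log(1/\epsilon))$, in place of $O(T/\epsilon)$. No smaller order
follows from this assumption. The logarithm reflects how fast a bounded process can diffuse when its
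conditional drift is controlled over one window length only. The bound is attained by clipping the optimal
stationary policy, and by a resampled form of JPP when the state itself has decaying memory. We have not
optimized the dependence on $M$ and $K$, and our results do not cover the non-ergodic processes for which
JPP also has guarantees.

\section*{Appendix A --- Proof of Lemma \ref{lem:construct}}

We describe the construction on the first block of $N^2$ steps. Every other block is treated in the same way
with its own signs. Arrange the block in an $N\times N$ array, placing step $t=yN+x$ in row $y$ and column
$x$. For vectors in $\mathbb{R}^2$, $\norm{\cdot}$ denotes the maximum norm.

\medskip
\emph{Step 1: Cells and cutoffs.} For $j=1,\ldots,L$, partition the array into aligned squares of side
$4^j$, called \emph{cells of level $j$}. Put $w_j=4^{j-1}$. Let $C_j(t)$ be the level $j$ cell that contains
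$t$, and let $t_C$ be the first step of a cell $C$.

Let $C$ have level $j$, write $w=w_j$, and use local coordinates $(x,y)\in\{0,\ldots,4w-1\}^2$. The
\emph{core} of $C$ consists of the $w^2$ steps with $w\leq x,y<2w$. Define
\[ \psi(z)=\max[0,\min[z,1,3-z]], \qquad \rho_C(t)=\psi(x/w)\,\psi(y/w)\quad\mbox{for $t\in C$}, \]
and put $\rho_C(t)=0$ for all other steps. Let
\[ \nabla\rho_C(t)=\big(\rho_C(t+1)-\rho_C(t),\ \rho_C(t+N)-\rho_C(t)\big). \]
We use three properties.
\begin{enumerate}
\item[(P1)] If $t$ is in the core of $C$, then $\rho_C(t+1)=1$.
\item[(P2)] $\nabla\rho_C(t)=0$ for $t\notin C$, and $\norm{\nabla\rho_C(t)}\leq1/w$ for $t\in C$.
\item[(P3)] If $t$ and $t'$ lie in a common cell of level $i<j$, then
$\norm{\nabla\rho_C(t)-\nabla\rho_C(t')}\leq4^i/w^2$.
\end{enumerate}
Property (P1) holds because $\psi=1$ on $[1,2]$. The cutoff vanishes on the first row and first column of
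$C$, which gives the first part of (P2). For $t\in C$, the first coordinate of $\nabla\rho_C(t)$ is
$[\psi((x+1)/w)-\psi(x/w)]\psi(y/w)$. This includes the last column, since $\psi(0)=\psi(4)=0$. The bracket
has magnitude at most $1/w$ and is constant on each aligned square of side $w$, and $\psi$ is 1-Lipschitz.
The second coordinate is symmetric. This proves (P2) and (P3).

\medskip
\emph{Step 2: Stopping the signs.} A \emph{run} is a nonempty intersection of a core with an interval of
steps. A run $E$ is \emph{bad} if $|\sum_{s\in E}\eta_s|>4\sqrt{L|E|}$. Let $\tau$ be the least $t$ such
that $\{0,\ldots,t-1\}$ contains a bad run, with $\tau=\infty$ if there is none. Put
$\tilde\eta_s=\eta_s1\{s<\tau\}$, and note that $\{s<\tau\}\in\script{G}_s$.

No run within $\{0,\ldots,\tau-2\}$ is bad, and step $\tau-1$ changes a sum by at most one. So on every
sample path, every run satisfies
\begin{equation}\label{eq:runs}
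\Big|\sum_{s\in E}\tilde\eta_s\Big|\leq4\sqrt{L|E|}+1\leq5\sqrt{L|E|}.
\end{equation}
A run is determined by its core and its two endpoints. The number of runs is therefore at most
$\sum_{j=1}^L(N^2/16^j)w_j^4\leq N^4/240$. By Hoeffding's inequality, each is bad with probability at most
$2e^{-8L}\leq2N^{-4}$. Hence
\begin{equation}\label{eq:tau}
Pr[\tau<\infty]\leq1/120.
\end{equation}

\medskip
\emph{Step 3: Active cells.} Proceed from level $j=L$ down to level $1$. For each cell $C$ of level $j$,
define
\begin{align*}
\Phi_j(t)&=\sum_{i=j+1}^{L}U_{C_i(t)}(t)\,\nabla\rho_{C_i(t)}(t),\\
\chi_C&=1\{\norm{\Phi_j(t_C)}\leq4\},\\
U_C(t)&=\frac{\chi_C}{\sqrt L}\sum_{s<t,\ s\in\mathrm{core}(C)}\tilde\eta_s.
\end{align*}
Finally, define $\Phi_0$ by the first formula with $j=0$. Call $C$ \emph{active} if $\chi_C=1$. The cell of
level $L$ is always active, because $\Phi_L=0$.

By induction on the level, $\chi_C$ is $\script{G}_{t_C}$-measurable. It is thus decided before any sign in
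the core of $C$ is revealed, and $U_C(t)$ is a martingale with respect to $\script{G}_t$.

\medskip
\emph{Claim 1:} $\norm{\Phi_0(t)}\leq26$ for every $t$, on every sample path.

\begin{proof}
Let $C$ be the smallest active cell that contains $t$, and let $j$ be its level. Then
$\Phi_0(t)=U_C(t)\nabla\rho_C(t)+\Phi_j(t)$. By (\ref{eq:runs}), $|U_{C'}(t)|\leq5w_i$ for every cell $C'$
of level $i$. So the first term has norm at most $5$.

We compare $\Phi_j(t)$ with $\Phi_j(t_C)$, whose norm is at most $4$. For $i>j$, the steps $t$ and $t_C$ lie
in the same cell $C'$ of level $i$. The interval from $t_C$ to $t$ meets at most $4^j$ rows, and so contains
at most $4^jw_i$ steps of the core of $C'$. By (\ref{eq:runs}),
$|U_{C'}(t)-U_{C'}(t_C)|\leq5\sqrt{4^jw_i}$. Properties (P2) and (P3) now give
\[ \norm{\Phi_j(t)-\Phi_j(t_C)}\leq\sum_{i>j}\left[5w_i\frac{4^j}{w_i^2}+\frac{5\sqrt{4^jw_i}}{w_i}\right]
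\leq5\left(\frac43+2\right)<17. \]
The total is at most $5+4+17=26$.
\end{proof}

\emph{Claim 2:} Every cell $C$ satisfies $Pr[\chi_C=1,\ \tau=\infty]\geq1/2$.

\begin{proof}
Fix $j$ and $t$. Each coordinate of $\Phi_j(t)$ has the form $\sum_{s<t}a_s\eta_s$, where $a_s$ is
$\script{G}_s$-measurable. We have $a_s=0$ unless $s$ is in the core of some $C_i(t)$. If $i$ is the least
such level, then (P2) gives
\[ |a_s|\leq\frac{1}{\sqrt L}\sum_{i'\geq i}\frac1{w_{i'}}\leq\frac{4}{3w_i\sqrt L}. \]
At most $w_i^2$ steps have least level $i$. Thus $\sum_sa_s^2\leq16/9$, and each coordinate has second
moment at most $16/9$. Chebyshev's inequality at $t=t_C$ gives $Pr[\chi_C=0]\leq2/9$. Combine this with
(\ref{eq:tau}).
\end{proof}

\emph{Step 4: The process.} Summing over the cells of all blocks, define
\[ S(t)=\sum_C(1-\rho_C(t))\,U_C(t). \]
Only finitely many terms are nonzero at any step, and $S(0)=0$. The martingale $U_C$ changes between $t$ and
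$t+1$ only if $t$ is in the core of $C$, and in that case $1-\rho_C(t+1)=0$ by (P1). Therefore
\[ S(t+1)-S(t)=-\sum_C[\rho_C(t+1)-\rho_C(t)]\,U_C(t). \]
Since each $U_C$ is a martingale, we also have
\[ \expect{S(t+N)-S(t)\mid\script{G}_t}=-\sum_C[\rho_C(t+N)-\rho_C(t)]\,U_C(t). \]
By (P2), only the cells that contain $t$ contribute, even when the window crosses into the next block. The
two right hand sides are thus the coordinates of $-\Phi_0(t)$. This vector is $\script{G}_t$-measurable, has
mean zero, and depends only on the signs in the block of $t$. Claim 1 now proves parts (a) and (b), and we
also have the first assertion of part (c).

Let $n=kN^2$. All cutoffs vanish at step $n$, and so
\[ S(n)=\sum_CU_C(n)=\sum_{t<n}c_t\eta_t, \qquad
c_t=\frac{1\{t<\tau\}}{\sqrt L}\sum_{C:\ t\in\mathrm{core}(C)}\chi_C, \]
where $\tau$ is the stopping time of the block of $t$. Each $c_t$ is $\script{G}_t$-measurable and lies in
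$[0,\sqrt L]$. The cores of each level cover a fraction $1/16$ of the steps. By Claim 2, the average of
$\expect{c_t}$ over $t<n$ is at least $\sqrt L/32$. Jensen's inequality gives
\[ \expect{S(n)^2}=\sum_{t<n}\expect{c_t^2}\geq2^{-10}nL. \]
Adding the term $c_t\eta_t$ raises the fourth moment of the partial sum by at most $6tL^2+L^2$. Hence
$\expect{S(n)^4}\leq3n^2L^2$. By (\ref{eq:holder}), $\expect{|S(n)|}\geq2^{-16}\sqrt{nL}$. This completes
the proof of Lemma \ref{lem:construct}. \qed

\section*{Appendix B --- Proof of Lemma \ref{lem:grid}}

Put $\ell=\epsilon T$. Place $v_{x+yT}$ in column $x\in\{1,\ldots,T\}$ and row
$y\in\{0,\ldots,\lceil1/\epsilon\rceil-1\}$. Let $e_x$ be the sum over all rows of the squared distance
between the entries in columns $x$ and $x+1$, with $e_T=0$. Let $e'_x$ be the sum of the squared distances
between consecutive entries of column $x$. The hypotheses give
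\[ \sum_xe_x\leq1, \qquad \sum_xe'_x\leq\ell^2. \]

Fix columns $x<z$ and an integer $1\leq k\leq\lceil1/\epsilon\rceil$. We can travel from $v_x$ to $v_z$ by
following column $x$ to row $y$, crossing to column $z$, and returning to row $0$. Average the triangle
inequality over $y\in\{0,\ldots,k-1\}$ and apply the Cauchy--Schwarz inequality to each of the three legs:
\begin{equation}\label{eq:path}
\norm{v_z-v_x}\leq\sqrt{(k-1)e'_x}+\sqrt{(k-1)e'_z}+\sqrt{\frac{z-x}{k}\sum_{i=x}^{z-1}e_i}.
\end{equation}

Let $j^*=\lfloor\log_2T\rfloor$. For $0\leq j\leq j^*$, put $w_j=T/2^j$ and let $I_j$ be the set of integers
in $(w_j/2,w_j]$. These sets partition $\{1,\ldots,T\}$, and they satisfy $|I_j|\geq w_j/3$ and
$I_{j^*}=\{1\}$. Let $\overline{v}_j$ be the average of $v_x$ over $I_j$. The vector to be bounded is a
convex combination of the $\overline{v}_j$, and $\norm{\overline{v}_{j^*}}=\norm{v_1}\leq1$. It therefore
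suffices to show that
\begin{equation}\label{eq:chain}
\sum_{j<j^*}\norm{\overline{v}_j-\overline{v}_{j+1}}\leq12\sqrt{\ell\Lambda}.
\end{equation}

Let $E_j$ and $E'_j$ be the sums of $e_x$ and $e'_x$ over $I_j\cup I_{j+1}$. Then $\sum_jE_j\leq2$ and
$\sum_jE'_j\leq2\ell^2$. Use (\ref{eq:path}) with $k=\lceil w_j/\ell\rceil\leq\lceil1/\epsilon\rceil$, and
average over $x\in I_{j+1}$ and $z\in I_j$. Both sets have at least $w_j/6$ elements. Also
$k-1\leq w_j/\ell$ and $(z-x)/k\leq\ell$. By concavity of the square root,
\[ \norm{\overline{v}_j-\overline{v}_{j+1}}\leq2\sqrt{6E'_j/\ell}+\sqrt{\ell E_j}. \]
There are at most $\Lambda$ indices with $w_j>\ell$. By the Cauchy--Schwarz inequality, they contribute at
most $(2\sqrt{12}+\sqrt2)\sqrt{\ell\Lambda}\leq8.5\sqrt{\ell\Lambda}$ to (\ref{eq:chain}).

When $w_j\leq\ell$ we have $k=1$, and (\ref{eq:path}) gives
$\norm{\overline{v}_j-\overline{v}_{j+1}}\leq\sqrt{w_j}$. These terms sum to at most
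$\sqrt\ell/(1-2^{-1/2})\leq3.5\sqrt\ell$. Since $\Lambda\geq1$, (\ref{eq:chain}) follows. \qed

\section*{Appendix C --- Proof of Theorem \ref{thm:learn}}

Consider the frame that starts at slot $n$. The plan used on it has mean profit and mean net inflow
\[ \overline{h}(\omega)=\frac1n\sum_{s<n}h(\bv{q}_s,\omega), \qquad
\overline{\bv{f}}(\omega)=\frac1n\sum_{s<n}\bv{f}(\bv{q}_s,\omega). \]
We first show that this plan becomes balanced and optimal as $n\to\infty$. Let
$\Delta_n=\expect{\norm{\hat\pi-\pi}_1}$. The ergodic theorem and Scheff\'e's lemma give $\Delta_n\to0$.

If $q_m>0$, the rule $J$ buys none of material $m$. Hence every coordinate of every $\bv{q}_s$ is at most
$\nu$. Suppose next that $q_m<-VP_{max}-\nu\max_k\sum_i\beta_{ik}$. Then
$V(p-\alpha_k)+\sum_i\beta_{ik}q_i<0$ for every price $p$ and every product $k$ that uses material $m$, so
$J$ consumes none of this material. It follows that $\norm{\bv{q}_s}_\infty=O(V)$ for all $s\leq n$.

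We have $\frac1n\sum_s\bv{f}(\bv{q}_s,\hat\omega_s)=\bv{q}_n/n=O(n^{-1/2})$. Given $\hat\pi$, the sample
$\hat\omega_s$ is independent of $\bv{q}_s$. So this average differs from $\hat\pi(\overline{\bv{f}})$ by an
average of $n$ bounded martingale differences. Therefore
\begin{equation}\label{eq:learn1}
\expect{\big\|\pi(\overline{\bv{f}})\big\|_\infty}=O(n^{-1/2}+\Delta_n).
\end{equation}
Comparing $J$ with the optimal plan in state $\hat\omega_s$ gives the drift bound
\[ \tfrac12\norm{\bv{q}_{s+1}}_2^2-\tfrac12\norm{\bv{q}_s}_2^2
\leq V\big[h(\bv{q}_s,\hat\omega_s)-h^*(\hat\omega_s)\big]+\bv{q}_s\cdot\bv{f}^*(\hat\omega_s)+\tfrac12M\nu^2. \]
By (\ref{eq:opt}), $\expect{\bv{q}_s\cdot\bv{f}^*(\hat\omega_s)}=O(V\Delta_n)$ and
$\expect{h^*(\hat\omega_s)}\geq\phi^{opt}-h_{max}\Delta_n$. Sum over $s$, take expectations, and divide by
$nV$. After replacing $\hat\pi$ by $\pi$, we obtain
\begin{equation}\label{eq:learn2}
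\expect{\pi(\overline{h})}\geq\phi^{opt}-O(n^{-1/2}+\Delta_n).
\end{equation}

We may assume $2\nu\epsilon\leq1$, since otherwise the theorem follows from the boundedness of profit.
Condition on everything before slot $n$ and on the simulation. The plan is then fixed, and (\ref{eq:tv})
continues to hold for $t\geq n$. By (\ref{eq:learn1}), the event
$\|\pi(\overline{\bv{f}})\|_\infty\leq\epsilon$ has probability tending to one. On this event,
(\ref{eq:tv}) implies that the plan satisfies (\ref{eq:window}) with $2\nu\epsilon$ in place of $\epsilon$.
Also by (\ref{eq:tv}), its expected planned profit on any window of $T$ slots in the frame is at least
$T(\pi(\overline{h})-h_{max}\epsilon)$.

Apply (\ref{eq:finite}) to the first $n'\leq n$ slots of the frame, and then use (\ref{eq:learn2}). The
expected total profit on these slots is at least
\[ n'\left[\phi^{opt}-O\Big(\epsilon+\frac{1+\epsilon T\Lambda}{b}\Big)-o(1)\right]-O(b+T/\epsilon), \]
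where $o(1)\to0$ as $n\to\infty$, uniformly in $n'$. The last term also covers an incomplete final window,
and the values of $n'$ that are too small for (\ref{eq:finite}). Only $O(\log t)$ frames begin before slot
$t$. Summing over them, dividing by $t$, and letting $t\to\infty$ proves the theorem. \qed

\end{document}
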